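# Sampled convex models for randomly tilted DC programs: a complexity exponent of order √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of oracle calls needed to compute a d(irectional)-stationary point of $f_1-f_2-\langle v,\cdot\rangle$ on $\mathbb R^n$. Here $f_1$ is convex with a Lipschitz gradient, $f_2$ is an arbitrary convex function, the objective satisfies a growth condition, and $v$ is a uniformly random tilt of size $\sigma$. The dimension is fixed, and constants depend on it. For every $\delta>0$, we give a randomized algorithm that finds an $\varepsilon$-d-stationary point, with any prescribed probability below one, from $O(\sigma^{-11\sqrt n-19}\varepsilon^{-\delta})$ function values. For $n\ge4$, every algorithm needs $\Omega(\sigma^{-\lfloor\sqrt n/2\rfloor/4})$ calls when $\varepsilon\le\sigma^{\sqrt n}$. At accuracy $\varepsilon=\sigma^k$, for any fixed $k\ge\sqrt n$, the optimal exponent is therefore of order $\sqrt n$. Coming within a fixed small distance of an exact d-stationary point requires an exponent of order $n$, as does locating a global minimizer.

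**Keywords** DC programming · Directional stationarity · Smoothed analysis · Oracle complexity

## 1 Introduction

This work deals with the difference-of-convex (DC) program

$$\min_{x\in\mathbb R^n} f_v(x),\qquad f_v(x):=f(x)-\langle v,x\rangle,\qquad f:=f_1-f_2, \tag{1}$$

where $f_1$ is convex with a 1-Lipschitz gradient, $f_2$ is any finite convex function, and the *tilt* $v$ is uniform on $[-\sigma,\sigma]^n$. After scaling, every function with a Lipschitz gradient has such a decomposition. So does every finite minimum of such functions.

De Oliveira [7] proposed two proximal bundle methods that approximate a DC objective by convex models. The first aims at critical points. The second follows Pang, Razaviyayn and Alvarado [15] in seeking d-stationary points when $f_2$ is a maximum of $N$ differentiable functions, and solves up to $N$ master programs per iteration. It is also observed in [7] that $N$ convex programs yield a global solution when the pieces are affine. This raises the question of how much cheaper d-stationarity is than global optimality.

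Recent methods reach d-stationarity with cheaper iterations or under weaker assumptions [9, 11, 14]. Their guarantees of exact d-stationarity concern cluster points. Quantitative results are pessimistic. The DC algorithm can need almost $\varepsilon^{-2}$ iterations [10], and every method needs order $\varepsilon^{-2}$ calls on some smooth problems [5]. The study of fixed dimensions [4, 18] has recently produced the same lower bound for $n\ge7$ [19]. For general Lipschitz functions, even approaching an approximately stationary point can take exponentially many calls [13].

One may hope that a random tilt removes such instances. Generic tilts make semialgebraic problems nondegenerate [8], but this gives no bound that is uniform over a class of functions. Smoothed analysis [17] asks for such a bound. Cortild and Cartis [6] obtain fast rates under random quadratic perturbations, assuming convexity or conditions such as radial monotonicity.

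We determine, up to absolute constant factors, the exponent of $1/\sigma$ in the smoothed complexity of (1). The dimension is fixed and the growth condition (2) below is assumed.

- For every $\delta>0$, an $\varepsilon$-d-stationary point can be found from $O(\sigma^{-11\sqrt n-19}\varepsilon^{-\delta})$ values (Theorem 1).
- For $n\ge4$ and $\varepsilon\le\sigma^{\sqrt n}$, every algorithm needs $\Omega(\sigma^{-\lfloor\sqrt n/2\rfloor/4})$ calls (Theorem 2).
- For $n\ge2$, locating an exact d-stationary point within a fixed small distance needs $\Omega(\sigma^{-(n-1)/4})$ calls. With an oracle of accuracy $\eta$, it needs $\Omega(\sigma^{-(n-1)/2}/\log(1/\eta))$ calls. A grid of $O(\sigma^{-n/2})$ points locates a global minimizer (Theorem 3).

To our knowledge, no earlier bound combines an exponent sublinear in $n$ with an arbitrarily small power of $1/\varepsilon$, even for smooth objectives. The results count oracle calls, and their constants grow quickly with $n$. We make no claim of practical efficiency.

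The square root comes from a balance. Convex models built from $\sigma^{-O(\sqrt n)}$ samples account for all points of a region except a fraction $\sigma^{\Omega(\sqrt n)}$. A local search inside this exceptional part multiplies the cost by $\sigma^{-O(1)}$. After about $\sqrt n$ nested local searches, the remaining volume is too small to contain stationary points for a typical tilt.

Combining sampling with local descent goes back to Aldous [1]. Our models use the idea behind economic cap coverings [2]. The principle that random linear costs break near-ties is familiar from [3]. The lower bounds use the chain argument of [5] and a nested schedule in the spirit of [12].

Section 2 fixes the setting. Section 3 presents the algorithm and Sect. 4 analyzes it. Section 5 proves the lower bound with exponent of order $\sqrt n$, and Sect. 6 treats exact d-stationary points. Section 7 contains final remarks.

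## 2 Basic concepts and the perturbation model

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $B(x,R):=\{y:\|y-x\|\le R\}$. For a power of two $t$, a *$t$-cube* is a half-open cell of the grid $t\mathbb Z^n$.

Let $\mathcal F(n,\sigma)$ be the class of functions $f$ as in (1) that satisfy

$$f(x)\ge f(0)+2n\sigma\|x\|\qquad\text{whenever }\|x\|\ge1. \tag{2}$$

This condition keeps the level set $\{f_v\le f_v(0)\}$ inside $B(0,1)$ for every $v\in[-\sigma,\sigma]^n$.

A point $x$ is *$\varepsilon$-d-stationary* for $f_v$ if $f_v'(x;d)\ge-\varepsilon|d|$ for all $d$. Equivalently,

$$|\nabla f_1(x)-v-g|\le\varepsilon\qquad\text{for all }g\in\partial f_2(x). \tag{3}$$

The case $\varepsilon=0$ is d-stationarity. Criticality asks for $\nabla f_1(x)-v=g$ for just one subgradient $g$.

Our algorithm uses only values of $f_v$. The lower bounds allow randomized algorithms that know $v$ and $f_1$. Except in Theorem 3(b), they also allow a *local oracle*, whose answer may be any function of the germ of $f_2$ at the query point.

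We say that $x$ *passes the test at radius $R$ for $v$* if $f_v(y)>f_v(x)$ at every vertex $y$ of $B(x,4R)$.

**Lemma 1** *If $x$ passes the test at radius $R$ for $v$, then $x$ is $19nR$-d-stationary for $f_v$. Moreover, if $\|u-v\|\le R$, then $f_u$ is $20nR$-Lipschitz on $B(x,3R)$ in the Euclidean norm.*

*Proof* The function $q(y):=\frac12|y-x|^2-f_v(y)+f_v(x)$ is convex and $q(x)=0$. It is at most $8nR^2$ at the vertices of $B(x,4R)$, hence on the whole cube. Since $q(y)+q(2x-y)\ge0$, it is also at least $-8nR^2$ there. Its subgradients at any $z\in B(x,3R)$ therefore have norm at most $16nR$.

For $g\in\partial f_2(z)$, the vector $z-x-\nabla f_1(z)+v+g$ is such a subgradient. Thus $|\nabla f_1(z)-v-g|\le19nR$, which gives both claims. □

## 3 A recursive method with sampled convex models

### 3.1 Sampled convex models

The first ingredient minimizes a tilted function outside a small exceptional set. It is essential that the same exceptional set serves all tilts.

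**Proposition 1** *There is a constant $C=C(n)$ with the following property. Let $Y\subset\mathbb R^n$ be a full-dimensional polytope, let $f$ be continuous, and let $V$ be a finite set with*

$$\langle u-u',y-y'\rangle\le\Gamma\qquad(u,u'\in V,\ y,y'\in Y),$$

*where $\Gamma>0$. For $\theta\ge1$ and integers $L,M\ge1$, there is a random table that determines a set $D\subset Y$ and a procedure $\mathrm{Scan}:V\to Y$ such that:*

1. *each run of* Scan *evaluates $f$ at no more than $LM$ points;*
2. *$f_u(\mathrm{Scan}(u))\le f_u(y)+(C/\theta)^L\Gamma$ for all $u\in V$ and $y\in Y\setminus D$;*
3. *$\mathbb E\operatorname{vol}(D)\le C^L\theta^n\operatorname{vol}(Y)/M$.*

The proof is in the Appendix. Entries of a table are generated when first needed and then stored. The set $D$ is used only in the analysis.

### 3.2 The algorithm

The parameters are an integer $S\ge1$ and a large power of two $\theta$. Let $\omega$ be the largest power of two not exceeding $\log_2\theta$, and set

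$$J:=\lceil\sqrt n\rceil+1,\qquad \kappa:=\theta^J,\qquad L:=3J+1,\qquad M:=\theta^{2n+1}.$$

Each recursive call carries a word $\pi$ over $\{1,2\}$. The word determines a radius $R$ and a tilt scale $r$. The empty word has $(R,r)=(1,1/\kappa)$. Given $(R,r)$, define

$$\begin{gathered}
R_1:=\frac R\theta,\quad r_1:=\frac r{\theta\omega^2},\quad s:=\omega r_1,\quad \rho:=\frac r{\theta^2\omega^2},\quad a:=\frac R\rho,\quad h:=R\rho,\\
R_2:=\frac\rho\omega,\quad \tau:=\frac{R_2}{a\omega},\quad r_2:=\frac\tau\omega,\quad T:=a^3\omega^4 .
\end{gathered}$$

The word $\pi i$ has scales $(R_i,r_i)$. All these numbers are powers of two, and

$$h=R_1r_1=\frac{s^2R}r,\qquad \frac{R_1}{r_1}=\omega^2\frac Rr,\qquad \frac{R_2}{r_2}=\theta^2\omega^4\frac Rr,\qquad \frac{\tau R}{\rho R_2}=\frac{R^2}{T\tau R_2}=\frac1\omega. \tag{4}$$

A word is *terminal* if $R\le\theta^{-S}$ or if it contains $J$ twos. We only consider words with no terminal proper prefix. They have length at most $S$.

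A *window* of a nonterminal word is a cube $W=B(w,2R)$ with $w\in R\mathbb Z^n$. Let $V$ be the set of centers of $r_1$-cubes within maximum-norm distance $20nR$ of the vector

$$\big((f(w+Re_i)-f(w))/R\big)_{i=1}^n.$$

We apply Proposition 1 to $Y=W$ and this $V$, with $\Gamma=160n^2R^2$. Each word and window gets an independent table. This yields $\mathrm{Scan}_W$ and $D(W)$, with

$$\mathbb E\operatorname{vol}D(W)=O(\theta^{-n-1}R^n). \tag{5}$$

A call has a stability center $x$ and a tilt $v$. It returns a *solution*, a *failure*, or an *exit*. An exit is a point $y$ with

$$R\le\|y-x\|\le4R,\qquad f_v(y)\le f_v(x)+rR. \tag{6}$$

**Algorithm 1** $\mathrm{Search}(\pi,x,v)$

1. If a vertex $y$ of $B(x,4R)$ satisfies $f_v(y)\le f_v(x)$, return it as an exit.
2. If $R\le\theta^{-S}$, return $x$ as a solution. Otherwise, if $\pi$ is terminal, return failure.
3. Let $W$ be the window whose center is $x$ rounded to $R\mathbb Z^n$. Define $\mathrm{Probe}(u)$ as follows: take the center $\bar u$ of the $r_1$-cube containing $u$, compute $x':=\mathrm{Scan}_W(\bar u)$, and run $\mathrm{Search}(\pi1,x',u)$. Run $\mathrm{Probe}(v)$, and return its solution if it produces one.
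4. Repeat $\omega$ times:
   - Draw $u$ uniformly from the $s$-cube containing $v$ and run $\mathrm{Probe}(u)$.
   - Let $\mathcal B$ consist of $x$, the point $x'$ of this probe, and its exit if there is one.
   - Run $\mathrm{Walk}(\mathcal B,v)$. If it produces a solution or an exit, return that outcome.
5. Return failure.

**Algorithm 2** $\mathrm{Walk}(\mathcal B,v)$

1. Let $P$ be the $\rho$-cube containing $v$. Consider the following Markov chain on the centers of the $r_2$-cubes in $P$. It proposes one of the $2n$ steps $\pm\tau e_i$ uniformly, and stays in place if the step would leave $P$.
2. Draw $t^*$ uniformly from $\{1,\dots,T\}$. Let $c_{t^*}$ be the center of the $r_2$-cube containing $v$. Run the chain from it to generate $c_{t^*-1},\dots,c_1$.
3. Put $v_{t^*}:=v$. For $t<t^*$, draw $v_t$ uniformly from the cube with center $c_t$. Put $z_0=y_0:=x$.
4. For $t=1,\dots,t^*$:
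   - Let $z_t$ minimize $f_{c_t}$ over $\mathcal B\cup\{z_{t-1},y_{t-1}\}$.
   - If $\|z_t-x\|\ge R$, return $z_t$ as an exit.
   - Run $\mathrm{Search}(\pi2,z_t,v_t)$. Let $y_t$ be its exit, or $z_t$ if it has none.
5. If the call at time $t^*$ produced a solution, return it. Otherwise return failure.

Ties are broken by a fixed rule. Apart from the tables, all random choices are fresh.

## 4 Complexity analysis

Throughout this section $n$ and $S$ are fixed and $\theta$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to\infty$. They are uniform in the function, the stability center and the tables.

**Lemma 2** *Every exit satisfies* (6), *and every solution is $19n\theta^{-S}$-d-stationary for the tilt of its call. Every use of* Scan *is well defined, and its error in Proposition* 1(2) *is at most $h$. A call with the empty word uses at most $\kappa^{11\sqrt n+19}$ function values.*

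*Proof* Step 3 is reached only if $x$ passes the test. All tilts used afterwards lie in the $r$-cube of $v$, and $W\subset B(x,2.5R)$. Lemma 1 thus gives $\bar u\in V$.

We argue by induction from the terminal words. Exits of subcalls satisfy (6), so all points of $\mathcal B$ and of the walk lie in $B(x,3R)$. Since $f_{c_t}(z_t)\le f_{c_t}(x)$, we have

$$f_v(z_t)\le f_v(x)+3n\rho R\le f_v(x)+rR.$$

This proves (6). Solutions are passed on only from calls with the same tilt, so Lemma 1 proves the claim about them.

A nonterminal word has at most $J-1$ twos. By (4), $a\le\kappa^3\omega^{4S+2}$. Therefore $(C/\theta)^L\Gamma\le R^2/a=h$ and $T\le\kappa^9\omega^{O(1)}$.

A call makes at most $\omega+1$ subcalls with letter 1 and at most $\omega T$ with letter 2. The total number of values is thus at most $\omega^{O(1)}\kappa^{9J}M$. Finally, $J\le\sqrt n+2$ and $M\le\kappa^{2\sqrt n}$. □

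### 4.1 Exceptional tilts

For a nonterminal word $\pi$, let $A_\pi$ be the union of the $\rho$-cubes that are contained in $D(W)$ for some window $W$ of $\pi$. Define

$$E_\emptyset:=[-5,5)^n,\qquad E_{\pi1}:=E_\pi,\qquad E_{\pi2}:=E_\pi\cap A_\pi.$$

Each $E_\pi$ is a union of $R$-cubes, where $R$ is the radius of $\pi$. We call $x$ *admissible* for $\pi$ if $B(x,4R)\subset E_\pi$.

Let $\mathcal V$ be the closure of the set of tilts for which some point of $E_\pi$ passes the test at the radius of $\pi$, for some word $\pi$ with $J$ twos. For a cube $Q$, write $b(Q):=\operatorname{vol}(\mathcal V\cap Q)/\operatorname{vol}(Q)$.

**Lemma 3** $\mathbb E\operatorname{vol}(\mathcal V)=O(\kappa^{-n-1})$.

*Proof* The set $E_\pi$ is independent of the tables of $\pi$, and each of its $R$-cubes meets $O(1)$ windows. By (5),

$$\mathbb E\operatorname{vol}(E_{\pi2})=O(\theta^{-n-1})\,\mathbb E\operatorname{vol}(E_\pi).$$

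Hence $\mathbb E\operatorname{vol}(E_\pi)=O(\kappa^{-n-1})$ if $\pi$ has $J$ twos.

Suppose that two points of one $R$-cube pass the test for $v$ and $v'$, respectively. By Lemma 1, both $f_v$ and $f_{v'}$ are $20nR$-Lipschitz on that cube. Thus $|v-v'|\le40nR$, and the cube contributes volume $O(R^n)$ to $\mathcal V$. There are $O(1)$ words, so the result follows. □

In the next two subsections we fix the tables, a nonterminal word $\pi$, an admissible $x$, and an $r$-cube $Q$. We assume that $x$ passes the test for at least one tilt in $Q$. Then $f_u$ is $20nR$-Lipschitz on $B(x,3R)$ for every $u\in Q$. Steps 3 and 4 of Algorithm 1 can therefore be carried out for every $v\in Q$, whatever the outcome of Step 1.

For the window $W$ of $x$, define

$$\varphi(u):=\sup_{y\in W\setminus D(W)}\big(\langle u,y\rangle-f(y)\big).$$

We call $\mathcal B$ *low* on a set $P$ if

$$\min_{z\in\mathcal B}f_u(z)+\varphi(u)\le-\sqrt\omega\,h\qquad\text{for all }u\in P. \tag{7}$$

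In words, $\mathcal B$ beats every nonexceptional point of the window by a margin. If $D(W)=W$, then $\varphi=-\infty$ and every $\mathcal B$ is low.

### 4.2 The walk

**Lemma 4** *Suppose that* Search *with word $\pi2$ fails with probability at most $\gamma+Kb(Q')$ whenever its center is admissible and its tilt is uniform in an $r_2$-cube $Q'$. Let $\mathcal B\subset B(x,3R)$ be a fixed finite set that contains $x$ and is low on a $\rho$-cube $P\subset Q$. For $v$ uniform in $P$,*

$$\mathbb P[\mathrm{Walk}(\mathcal B,v)\text{ fails}]\le O(1/\omega)+\gamma+Kb(P).$$

*Proof* The chain is symmetric, so it is reversible for the uniform distribution. We may therefore generate a stationary chain $c_1,\dots,c_{T+1}$ forwards, draw each $v_t$ uniformly from its cube, and inspect the process at an independent uniform time $t^*$.

Call the walk *alive* at time $t$ if $\|z_j-x\|<R$ for all $j\le t$. It fails only if it is alive at $t^*$ and the call at that time fails or exits. We bound these two events separately.

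*Failures.* Suppose the walk is alive at $t$. Then $B(z_t,2\rho)\subset W$. By (7) and the Lipschitz bound, every $y$ in this cube satisfies

$$f_{c_t}(y)+\varphi(c_t)\le-\sqrt\omega\,h+40n^{3/2}h<0.$$

Thus $B(z_t,2\rho)\subset D(W)$, and so $B(z_t,\rho)\subset A_\pi$. Since $4R_2\le\rho$, the point $z_t$ is admissible for $\pi2$.

Given $c_t$ and $z_t$, the tilt $v_t$ is uniform in its cube. Since $c_t$ is uniform, the probability that the walk is alive and call $t$ fails is at most $\gamma+Kb(P)$.

*Exits.* Put $\Phi_t:=f_{c_t}(z_t)-f_{c_t}(x)$, and freeze this quantity once the walk is no longer alive. Then $-O(R^2)\le\Phi_t\le0$. With $\xi:=c_{t+1}-c_t$, a walk alive at $t$ satisfies

$$\Phi_{t+1}\le\Phi_t-\langle\xi,z_t-x\rangle-\big[\langle\xi,y_t-z_t\rangle-f_{c_t}(y_t)+f_{c_t}(z_t)\big]_+. \tag{8}$$

Some step from $c_t$ is blocked with probability at most $2n\tau/\rho$. In that case we use $|\langle\xi,z_t-x\rangle|\le\tau R$. Otherwise $\xi$ has conditional mean zero.

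If call $t$ exits, then (6) gives

$$f_{c_t}(y_t)-f_{c_t}(z_t)\le(2n+1)r_2R_2\le\tau R_2/2.$$

If in addition no step is blocked, then $\langle\xi,y_t-z_t\rangle\ge\tau R_2$ with probability at least $1/(2n)$.

Let $q_t$ be the probability that the walk is alive and call $t$ exits. Taking expectations in (8) and summing gives

$$\frac{\tau R_2}{4n}\sum_{t=1}^T\Big(q_t-\frac{2n\tau}\rho\Big)\le O(R^2)+\frac{2nT\tau^2R}\rho.$$

By (4), the average of the $q_t$ is $O(1/\omega)$. □

### 4.3 Exits provide low starting sets

Let $\beta$ be the least power of two that is at least $\omega^{-1/(2n+2)}$. We call the $\beta s$-cubes in $Q$ *boxes*. Each box is a union of $\rho$-cubes.

- A box is *light* if $\mathrm{Probe}(u)$ exits with probability less than $\beta$ when $u$ is uniform in the box.
- A box is *covered* if one repetition of Step 4, with $u$ uniform in the $s$-cube containing the box, produces a set $\mathcal B$ that is low on the box with probability at least $\beta^{n+1}/(2n)$.

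**Lemma 5** *The boxes that are neither light nor covered fill a fraction $o(1)$ of $Q$.*

*Proof* We may assume $D(W)\ne W$. Then $\varphi$ is finite and convex, with subgradients in $W$. For an $s$-cube $Z\subset Q$ with center $c$, put

$$\Delta_i(c):=\varphi(c+nse_i)+\varphi(c-nse_i)-2\varphi(c)\ge0.$$

A line of centers parallel to $e_i$ has $r/s$ points. Along it, the sum of the $\Delta_i$ splits into $n$ telescoping sums, each at most $4nsR$. By (4), the average of $\sum_i\Delta_i(c)$ over all centers is at most $4n^3h$. Hence all but a fraction $O(\omega^{-1/2})$ of the $s$-cubes satisfy $\sum_i\Delta_i(c)\le\sqrt\omega\,h$.

Fix such a cube $Z$. Choose $x^\circ\in\partial\varphi(c)$ and set $\lambda(u):=\varphi(c)+\langle x^\circ,u-c\rangle$. Since $Z$ lies in the convex hull of the points $c\pm nse_i$,

$$0\le\varphi-\lambda\le\sqrt\omega\,h\qquad\text{on }Z. \tag{9}$$

Suppose that $u\in Z$ and that $\mathrm{Probe}(u)$ starts at $x'$ and exits at $y$. Let $z\in\{x',y\}$ be the point farther from $x^\circ$, and put $d:=\|z-x^\circ\|\ge R_1/2$. By Lemma 2 and (9), $f_{\bar u}(x')+\lambda(\bar u)\le h$. Replacing $\bar u$ by $u$ and using (6), we obtain

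$$f_u(z)+\lambda(u)\le2h+nr_1d\le(n+4)r_1d.$$

Choose $e\in\{\pm e_1,\dots,\pm e_n\}$ with $\langle e,z-x^\circ\rangle=d$. Let $u'$ lie in a box of $Z$ obtained by moving the box of $u$ at least $n+1$ places in direction $e$. Then $\langle u'-u,z-x^\circ\rangle\ge\beta sd$. Since $\beta\omega\ge\omega^{3/4}$ and $r_1d\ge h/2$, (9) gives

$$f_{u'}(z)+\varphi(u')\le\sqrt\omega\,h-(\beta\omega-n-4)r_1d\le-\sqrt\omega\,h. \tag{10}$$

Let $\mathcal U$ be the family of boxes of $Z$ that are neither light nor covered. Suppose that some member has, in each of the $2n$ directions, another member at least $n+1$ places away. With probability at least $\beta^{n+1}$, the sample $u$ falls in this box and its probe exits. Some direction $e$ therefore occurs with probability at least $\beta^{n+1}/(2n)$. By (10), the member of $\mathcal U$ in that direction is covered, a contradiction.

Each member of $\mathcal U$ is thus among the last $n+1$ members on its line, in some direction. Consequently $\mathcal U$ fills at most a fraction $2n(n+1)\beta=o(1)$ of $Z$. □

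### 4.4 Complexity analysis: main result

**Proposition 2** *Fix the tables. If $x$ is admissible for $\pi$ and $v$ is uniform in an $r$-cube $Q$, then*

$$\mathbb P[\mathrm{Search}(\pi,x,v)\text{ fails}]\le o(1)+2^{S-|\pi|}\,b(Q).$$

*Proof* A call with a terminal word can fail only if $v\in\mathcal V$. Let $\pi$ be nonterminal, and assume the claim for $\pi1$ and $\pi2$. Put $K:=2^{S-|\pi|-1}$. If $x$ passes the test for no tilt in $Q$, the call never fails. Otherwise, a failure requires one of four events.

1. *$\mathrm{Probe}(v)$ fails.* Its center is admissible for $\pi1$ and is constant on each $r_1$-cube. The probability is at most $o(1)+Kb(Q)$.
2. *$\mathrm{Probe}(v)$ exits and the box of $v$ is light.* The probability is at most $\beta$.
3. *The box of $v$ is neither light nor covered.* The probability is $o(1)$ by Lemma 5.
4. *The box of $v$ is covered and all walks fail.*

For the last event, condition on the box. The $\omega$ sets $\mathcal B$ are then independent of each other and of $v$. The probability that none is low on the box is at most

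$$\big(1-\beta^{n+1}/(2n)\big)^\omega=o(1).$$

Otherwise, apply Lemma 4 to the first low set, on each $\rho$-cube of the box. Summing over the boxes bounds the probability of the fourth event by $o(1)+Kb(Q)$.

Adding the four bounds completes the induction, which has at most $S$ steps. □

**Theorem 1** *For every $n\ge1$, $\delta>0$ and $p\in(0,1)$ there is a constant $c$ with the following property. For all $\sigma,\varepsilon\in(0,1)$, a randomized algorithm that uses at most*

$$c\,\sigma^{-11\sqrt n-19}\,\varepsilon^{-\delta}$$

*values of $f_v$ either returns an $\varepsilon$-d-stationary point of $f_v$ or reports failure. For every $f\in\mathcal F(n,\sigma)$, it reports failure with probability at most $p$, over $v$ and its own random choices. It does not need to know $v$.*

*Proof* Put $\delta':=\delta/(11\sqrt n+19)$ and $S:=1+\lceil J/\delta'\rceil$. Let $\theta$ be the least power of two such that

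$$\theta\ge\theta_0,\qquad \kappa=\theta^J\ge\max\{n/(p\sigma),\ \varepsilon^{-\delta'}\},$$

where $\theta_0\ge19n$ is a large constant depending on $n,S,p$. Then $19n\theta^{-S}\le\varepsilon$.

Draw $\hat v$ uniformly from $Q:=[0,1/\kappa)^n$. Run $\mathrm{Search}(\emptyset,0,\hat v)$ on the function $\hat f:=f_v+\langle\hat v,\cdot\rangle$, for which $\hat f_{\hat v}=f_v$. An exit would satisfy $\|y\|\ge1$ and $f_v(y)\le f_v(0)+1/\kappa$, contradicting (2). Lemma 2 gives the accuracy and the number of values.

The law of $(v-\hat v,\hat v)$ is within total variation $n/(2\kappa\sigma)\le p/2$ of the law of $(v,\hat v)$. At this cost, we may regard $\hat f=f_{v-\hat v}$ as independent of $\hat v$. The origin is admissible for the empty word. Proposition 2 and Lemma 3, which do not use (2), then bound the failure probability by

$$o(1)+2^S\kappa^n\,\mathbb E\operatorname{vol}(\mathcal V)=o(1).$$

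This is at most $p/2$ when $\theta_0$ is large. □

### 4.5 Constraints and two nonsmooth components

The upper bound extends to critical points of constrained nonsmooth DC programs if the second component is also translated at random. The unit of cost is now one convex program.

**Corollary 1** *Let $X$ be a nonempty closed convex subset of the Euclidean unit ball. Let $f_1,f_2$ be finite convex functions, with $f_2$ 1-Lipschitz. Draw $(v,u)$ uniformly from $[-\sigma,\sigma]^{2n}$, where $\sigma\le1/n$, and give it to the algorithm. For fixed $n,\delta,p$ and any $\varepsilon\in(0,1)$, solving $O(\sigma^{-11\sqrt{2n}-19}\varepsilon^{-\delta})$ strongly convex programs of the form* (11) *suffices to find, with probability at least $1-p$, a point $x\in X$ and a pair $(v',u')$ with*

$$|(v',u')-(v,u)|\le\varepsilon,\qquad \big(\partial f_1(x)+N_X(x)\big)\cap\big(v'+\partial f_2(x+u')\big)\ne\emptyset .$$

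*Proof* For $y\in\mathbb R^{2n}$, define

$$H(y):=\min_{x\in X,\ g}\ f_1(x)+f_2^*(g)-\langle g,x\rangle+|(x,g)-y|^2 . \tag{11}$$

The program is strongly convex, and its feasible points have norm at most $\sqrt2$. The function $|y|^2-H(y)$ is convex, and $H$ is differentiable with $\nabla H(y)=2(y-(x,g))$ at the minimizer. Writing $(v',u'):=\nabla H(y)$, the optimality conditions read

$$g+v'\in\partial f_1(x)+N_X(x),\qquad g\in\partial f_2(x+u').$$

For $|y|\ge\sqrt2$ we have $H(y)-H(0)\ge(|y|-\sqrt2)^2-2$. Hence $\hat f(y):=H(8y)/128$ satisfies $\hat f(y)-\hat f(0)\ge\|y\|/4$ when $\|y\|\ge1$. It follows that $\hat f\in\mathcal F(2n,\sigma/16)$. Apply Theorem 1 to $\hat f$, with tilt $(v,u)/16$ and accuracy $\varepsilon/16$. □

## 5 A lower bound with exponent of order √n

The hard instances have $f_1=\frac12|\cdot|^2$. On each bounded set, $f_2$ is a maximum of finitely many differentiable convex functions, which is the structure assumed in [7, Sect. 5].

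### 5.1 A chain of pieces

Put $\Lambda:=1/(24n\sigma)$ and $\mu:=1/(3\Lambda)$, with $\sigma$ small enough that $\Lambda\ge1$.

A *schedule* consists of stages $j=1,\dots,N$. Stage $j$ has a coordinate $i_j$, a period $\ell_j>0$ and a memory $\mathcal M_j\subset\{1,\dots,j-1\}$. We require that:

- $\mathcal M_{j+1}\subset\mathcal M_j\cup\{j\}$;
- the stages in $\mathcal M_j\cup\{j\}$ have distinct coordinates;
- the offsets $c_j:=\frac14\sum_{l\le j}\ell_l^2$ satisfy $c_N\le1/4$.

Independently for each stage, draw a uniformly random translate $\mathcal L_j$ of $\ell_j\mathbb Z$. Put $d_j(x):=\operatorname{dist}(x_{i_j},\mathcal L_j)$ and $a_j:=\ell_j/(4\Lambda)$. For $0\le d\le\ell_j/2$, define

$$\chi_j(d):=-\frac{d^2}2+\frac{\ell_j}2\cdot\begin{cases}(d^2+a_j^2)/(2a_j),&d\le a_j,\\ d,&d\ge a_j.\end{cases}$$

Then $\ell_jd/4\le\chi_j(d)\le\ell_j^2/8$. As a function of $x_{i_j}$, the term $\chi_j(d_j)$ is continuously differentiable and piecewise quadratic, with second derivative at most $2\Lambda$. Set

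$$G_j:=-c_j+\Lambda\sum_{l\in\mathcal M_j}d_l^2+\chi_j(d_j),\qquad G:=\min_jG_j,\qquad f:=\mu\big(\tfrac12|\cdot|^2+G\big).$$

Each $d_l^2$ is a locally finite minimum of quadratics. So $f$ is a locally finite minimum of differentiable separable *pieces*, with second derivatives at most $\mu(1+2\Lambda)\le1$. Thus $f_2:=\frac12|\cdot|^2-f$ is convex and has the announced structure. Since $-1/4\le G\le G_1\le0$ and $\mu=8n\sigma$, condition (2) holds.

Stage $j$ is *active* at $x$ if $G_j(x)=G(x)$.

**Lemma 6** *Fix $v$ and $\varepsilon\ge0$. With probability at least $1-\sum_j2\varepsilon/(\mu\ell_j)$, the only stage active at any $\varepsilon$-d-stationary point of $f_v$ is $N$.*

*Proof* With the stated probability, every $j$ satisfies

$$\operatorname{dist}\big(v_{i_j},\ \mu(\mathcal L_j+\ell_j/2)\big)>\varepsilon. \tag{12}$$

Let $j<N$ be active at $x$. If $d_j(x)\le a_j$, then $\Lambda d_j^2\le\chi_j(d_j)$ at $x$. This gives

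$$G_{j+1}(x)-G_j(x)\le-\ell_{j+1}^2/4+\ell_{j+1}^2/8<0,$$

which is impossible. Hence $d_j(x)>a_j$.

Take a piece $\psi$ of stage $j$ with $\psi(x)=f(x)$. No stage in $\mathcal M_j$ uses coordinate $i_j$. The quadratic terms in this coordinate cancel, so $\partial_{i_j}\psi(x)\in\mu(\mathcal L_j+\ell_j/2)$. Moreover, $\nabla f_1(x)-\nabla\psi(x)\in\partial f_2(x)$. Thus (12) shows that (3) fails at $x$. □

A schedule is *$(m,\gamma)$-hidden* if, whenever a stage $j\ge m$ is active at $x$,

$$d_l(x)\le\gamma\ell_l/2\qquad\text{for }l=j-m+1,\dots,j-1. \tag{13}$$

In the *truncated run* of an algorithm, its $i$th query is answered using only the stages $j\le im$.

**Lemma 7** *For an $(m,\gamma)$-hidden schedule, the following holds with probability at least $1-tN\gamma^{m-1}$. The first $t$ queries and answers of the true and truncated runs coincide, and for $i\le t$ no stage $j>im$ is active at the $i$th query.*

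*Proof* Condition on $v$ and on the algorithm's random choices. The $i$th truncated query depends only on $\mathcal L_1,\dots,\mathcal L_{(i-1)m}$. For $j>im$, the distances in (13) are therefore independent and uniform on $[0,\ell_l/2]$. So (13) has probability at most $\gamma^{m-1}$.

Outside the union of these events, no omitted stage is active at the query. By continuity, the true and truncated functions agree near it. Induction on $i$ completes the proof. □

### 5.2 A nested schedule

**Theorem 2** *Let $n\ge4$ and $K:=\lfloor\sqrt n/2\rfloor$. There is $c=c(n)>0$ such that the following holds for all sufficiently small $\sigma$ and all $\varepsilon\le\sigma^{\sqrt n}$. For every randomized algorithm making at most $c\,\sigma^{-K/4}$ calls to a local oracle, there is $f\in\mathcal F(n,\sigma)$ for which it returns an $\varepsilon$-d-stationary point of $f_v$ with probability at most $1/4$.*

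*Proof* Put $m:=2K+2$ and $q:=\lfloor\Lambda^{1/4}\rfloor$. Since $Km\le n$, we can choose $K$ disjoint blocks of $m$ coordinates.

*The schedule.* A *write of level $k$* consists of $m$ stages that use the coordinates of block $k$ in a fixed order. Their common period $\ell_{(k)}$ is given by

$$\ell_{(k)}^2:=m^{-1}(2q)^{k-K-1}.$$

A *run of level 0* is empty. A *run of level $k$* consists of $q$ rounds, each a run of level $k-1$ followed by a write of level $k$. The schedule is one run of level $K$, so $mq^K\le N\le2mq^K$. By induction, the offset increases by at most $qm\ell_{(k)}^2/2$ during a run of level $k$. In particular $c_N\le1/4$.

Every write but the last is followed by another in one of two ways.

- (a) If a write of level $k$ ends its run, the next write has level $k+1$. Both lie in one run of level $k+1$.
- (b) Otherwise the next write has level 1. Both lie in one run of level $k$.

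The memory $\mathcal M_j$ contains the preceding $m-1$ stages, or all earlier stages if $j<m$. For each level $k$ above that of $j$, it also *retains* the latest write of level $k$ that precedes $j$ in their common level-$k$ run, if there is one.

A write becomes retained only on completion, when all its stages lie in $\mathcal M_j\cup\{j\}$. Thus $\mathcal M_{j+1}\subset\mathcal M_j\cup\{j\}$. The write preceding that of $j$ uses a lower block, or is retained, or uses the same block in the same order. In each case the coordinates in $\mathcal M_j\cup\{j\}$ are distinct. So the requirements on a schedule hold.

*The schedule is hidden.* Let $j_0$ be the first stage of a run of level $k$. By (b), its memory consists only of retained writes of levels above $k$. Hence $\mathcal M_{j_0}\subset\mathcal M_j$ for all $j$ in this run. If such a $j$ is active at $x$, then $G_j(x)\le G_{j_0}(x)$. With $c_0:=0$, this gives

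$$\Lambda\sum_{l\in\mathcal M_j\setminus\mathcal M_{j_0}}d_l(x)^2\le c_j-c_{j_0-1}\le qm\ell_{(k)}^2/2. \tag{14}$$

Let $l$ be one of the $m-1$ stages before an active stage $j$. By (a) and (b), both lie in a run whose level is that of $l$ or one more. Then (14) gives $\Lambda d_l(x)^2\le q^2m\ell_l^2$. The schedule is therefore $(m,\gamma)$-hidden, with

$$\gamma=2q\sqrt{m/\Lambda}\le2\sqrt m/q.$$

*Conclusion.* Consider an algorithm with at most $q^K-2$ queries, and count its output as one more. By Lemma 7, stage $N$ is active at the output with probability at most $q^KN\gamma^{2K+1}=O(1/q)$.

The exceptional event of Lemma 6 has probability $O(q^{3K/2}\varepsilon/\sigma)$. This tends to zero with $\sigma$, because $\sqrt n-1-3K/8>0$.

The success probability, averaged over the lattices, is thus below $1/4$ for small $\sigma$. Some fixed choice of lattices has the same property. Finally, $q^K-2\ge c\,\sigma^{-K/4}$. □

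Taking $\delta=1/k$ in Theorem 1 gives the following summary.

**Corollary 2** *Fix $n\ge4$ and $k\ge\sqrt n$. As $\sigma\to0$, the least number of calls that finds a $\sigma^k$-d-stationary point with probability at least $1/2$, for every $f\in\mathcal F(n,\sigma)$, is*

$$\Omega\big(\sigma^{-\lfloor\sqrt n/2\rfloor/4}\big)\qquad\text{and}\qquad O\big(\sigma^{-11\sqrt n-20}\big).$$

## 6 Locating exact d-stationary points

Convergence theorems for DC methods describe cluster points that are exactly stationary. We now bound the cost of getting near such a point. An algorithm *locates* a point if its output is within maximum-norm distance $r_*:=1/(100\sqrt n)$ of it.

An *oracle of accuracy $\eta$* returns at $x$ an affine minorant of $f_2$ whose value at $x$ is at least $f_2(x)-\eta$.

**Theorem 3** *Fix $n\ge2$. There is $c=c(n)>0$ such that the following hold for all sufficiently small $\sigma$.*

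*(a) For every algorithm making at most $c\,\sigma^{-(n-1)/4}$ calls to a local oracle, there is $f\in\mathcal F(n,\sigma)$ for which it locates a d-stationary point of $f_v$ with probability at most $1/4$.*

*(b) Let $\eta\in(0,1/2)$. For every algorithm making at most $c\,\sigma^{-(n-1)/2}/\log(1/\eta)$ calls, there are $f\in\mathcal F(n,\sigma)$ and an oracle of accuracy $\eta$ for which the same conclusion holds.*

*(c) For fixed $p\in(0,1)$ and every $f\in\mathcal F(n,\sigma)$, a global minimizer of $f_v$ can be located with probability at least $1-p$ from $O(\sigma^{-n/2})$ values. Value errors up to $c'(n,p)\,\sigma$ are allowed.*

*Proof* Let the stages cycle through the $n$ coordinates, each remembering the preceding $n-1$ stages. Put

$$\ell_j:=\frac{2^{(j-N)/n}}{2\sqrt n}.$$

Then $c_j\le n\ell_j^2/3\le1/12$, and $\ell_j\le2\ell_l$ for $l\in\mathcal M_j$. For $j\ge n$, the inequality $G_j(x)\le0$ therefore implies (13) with $m=n$ and $\gamma:=3\sqrt{n/\Lambda}=O(\sqrt\sigma)$. In particular, the schedule is $(n,\gamma)$-hidden.

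By Lemma 6, almost surely every d-stationary point $y$ satisfies $d_{N-1}(y)\le\gamma\ell_{N-1}/2$. An output that is independent of $\mathcal L_{N-1}$ locates such a point with probability at most

$$2r_*/\ell_{N-1}+\gamma\le0.08+\gamma. \tag{15}$$

(a) For an algorithm with $t$ queries, take $N:=(t+2)n$. The output of its truncated run is independent of $\mathcal L_{N-1}$. By Lemma 7, the true output differs from it with probability at most $tN\gamma^{n-1}$. This is at most $0.1$ for small $c$. Combine this bound with (15) and fix the lattices by averaging.

(b) Take $N:=n+\lceil n\log_2(1/\eta)\rceil$, so that $c_n\le\eta$. Put $\tilde G:=\min\{0,G_n,\dots,G_N\}$. Then $G\le\tilde G\le G+\eta$. Replacing $G$ by $\tilde G$ gives a convex function $\tilde f_2$ with $f_2-\eta\le\tilde f_2\le f_2$. Its linearizations form an oracle of accuracy $\eta$.

Near any fixed query, $\tilde G$ vanishes with probability at least $1-N\gamma^{n-1}$. Except with probability $tN\gamma^{n-1}\le0.1$, the run thus coincides with the run for $\tilde G\equiv0$. That run is independent of the lattices, so (15) applies.

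(c) Every global minimizer $x^*$ lies in $B(0,1)$ and is d-stationary. Hence $f_v(y)\le f_v(x^*)+\frac12|y-x^*|^2$. Put $\zeta:=p\sigma r_*^2/(4n)$. On a grid of $O(\sigma^{-n/2})$ points in $B(0,1)$, the point $y$ with the best computed value is $\zeta$-optimal, provided the value errors are at most $\zeta/4$.

Let $\varphi(v):=\max_{\|x\|\le1}(\langle v,x\rangle-f(x))$ and $t:=2\zeta/r_*$. If $|y_i-x_i^*|>r_*$, then

$$\varphi(v+te_i)+\varphi(v-te_i)-2\varphi(v)\ge tr_*-\zeta=\zeta.$$

The function $\varphi$ is convex with partial slopes in $[-1,1]$. The left side is therefore nonnegative and has expectation at most $t^2/\sigma$. Markov's inequality bounds the failure probability by $nt^2/(\sigma\zeta)=p$. □

## 7 Concluding remarks

For randomly tilted problems (1) satisfying (2) in fixed dimension $n\ge4$, the cost of d-stationarity has two regimes. At accuracy $\sigma^k$, for any fixed $k\ge\sqrt n$, the optimal exponent of $1/\sigma$ is of order $\sqrt n$. Locating an exact d-stationary point has an exponent of order $n$. With an oracle of accuracy $\sigma^2$, its cost is within a factor $O(\sigma^{-1/2}\log(1/\sigma))$ of a grid search for a global minimizer.

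Three questions remain open. The first is the constant in front of $\sqrt n$, which asymptotically lies between $1/8$ and $11$. The second is whether the factor depending on $n$ in Theorem 1 can be made subexponential. The third is whether the exponent $\sqrt n$ is also necessary for critical points. Theorem 1 covers them, but our lower bounds rely on the kinks of $f_2$ and apply only to d-stationarity.

## A Appendix

### A.1 Proof of Proposition 1

For a convex body $Y$, define the norm $|u|_Y:=\max_{y,y'\in Y}\langle u,y-y'\rangle$. We use the classical fact that a convex body $\Sigma\subset\mathbb R^n$ with centroid $c$ satisfies

$$-(\Sigma-c)\subset n(\Sigma-c); \tag{16}$$

see [16]. Call $c+\frac12(\Sigma-c)$ the *core* of $\Sigma$, and put $\nu:=2n+1$. If $w$ is in the core and $y\in\Sigma$, then

$$w\pm(y-w)/\nu\in\Sigma. \tag{17}$$

The plus sign follows from convexity. For the minus sign, take $c=0$ and write the point as $\frac{n+1}\nu(2w)+\frac n\nu(-y/n)$.

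We build a tree with $L$ layers. Its nodes are triples $(Y,V,\Gamma)$ such that $V$ has diameter at most $\Gamma$ in $|\cdot|_Y$. The given triple is the root.

*The model at a node.* Put $\zeta:=\Gamma/\theta$. Choose greedily a maximal set $U\subset V$ with pairwise distances greater than $\zeta$. Comparing volumes gives $|U|\le(3\theta)^n$. Assign to each $v\in V$ a point $\bar v\in U$ with $|v-\bar v|_Y\le\zeta$.

Draw $M$ independent uniform samples from $Y$. For $u\in U$, let $z_u$ be the best sample for $f_u$. Define the convex model

$$\check f(y):=\max_{u\in U}\big(f(z_u)+\langle u,y-z_u\rangle\big)$$

and the exceptional set $D_Y:=\{y\in Y:f(y)<\check f(y)\}$. For a given $u$, a fresh uniform point is strictly better than all samples with probability at most $1/(M+1)$. Conditionally on the node's ancestors, we thus have

$$\mathbb E\operatorname{vol}(D_Y)\le(3\theta)^n\operatorname{vol}(Y)/M. \tag{18}$$

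For $u\in U$, put

$$\psi_u(y):=\check f(y)-\langle u,y\rangle-f_u(z_u),\qquad \Sigma_u:=\{y\in Y:\psi_u(y)\le\zeta\}.$$

The function $\psi_u$ is convex and nonnegative. Since $\check f\le f$ at the samples, $\psi_u(z_u)=0$. Hence $\Sigma_u$ is a full-dimensional polytope.

*Sections with intersecting cores.* Suppose that $w$ lies in the cores of both $\Sigma_u$ and $\Sigma_{u'}$. Let $y\in\Sigma_{u'}$ and $d:=(y-w)/\nu$. By (17), $w\pm d\in\Sigma_{u'}$. Since $\psi_u-\psi_{u'}$ is affine,

$$\psi_u(w+d)+\psi_u(w-d)-2\psi_u(w)\le2\zeta.$$

Thus $\psi_u(w+d)\le4\zeta$. By convexity, $z_u+\frac14(w+d-z_u)\in\Sigma_u$, so $d\in4(\Sigma_u-\Sigma_u)$. Let $c_u$ be the centroid of $\Sigma_u$ and $\nu':=1+4\nu(n+1)$. Then (16) gives

$$\Sigma_{u'}\subset c_u+\nu'(\Sigma_u-c_u). \tag{19}$$

Now exchange the roles of $u$ and $u'$. For $y\in\Sigma_u$ and $d=(y-w)/\nu$, we have $\psi_{u'}(w+d)\in[0,4\zeta]$. The three values $\psi_u(w+d)$, $\psi_u(w)$ and $\psi_{u'}(w)$ lie in $[0,\zeta]$. Hence $|\langle u'-u,d\rangle|\le5\zeta$, and

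$$|u'-u|_{\Sigma_u}\le10\nu\zeta. \tag{20}$$

*Children.* Choose greedily a maximal set of *leaders* in $U$ whose cores are pairwise disjoint. Assign each $u'\in U$ to a leader whose core meets its own. For a leader $u$, let $Y'$ be the convex hull of the sections in its group. Let $V'$ consist of the $v\in V$ whose point $\bar v$ is in that group.

By (19) and (20), the diameter of $V'$ in $|\cdot|_{Y'}$ is at most $2(10\nu\nu'+1)\zeta$. So $(Y',V',C\Gamma/\theta)$ is a valid child when $C$ is large. By (19) and the disjointness of the leaders' cores,

$$\sum_{\text{children}}\operatorname{vol}(Y')\le(2\nu')^n\operatorname{vol}(Y). \tag{21}$$

*Conclusion.* The table consists of the samples at all nodes, and $D$ is the union of all sets $D_Y$. Summing (18) over the layers with the help of (21) proves claim 3, for large $C$.

The procedure $\mathrm{Scan}(v)$ follows the unique branch whose nodes contain $v$. It returns the best sample for $f_v$ on that branch, which proves claim 1.

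For claim 2, let $y\notin D$ be a point of the root polytope. We may assume that $f_v(y)<f_v(\mathrm{Scan}(v))$. Suppose that $y$ lies in the polytope of a node on the branch. Since $\check f(y)\le f(y)$,

$$0\le\psi_{\bar v}(y)\le f_{\bar v}(y)-f_{\bar v}(z_{\bar v})\le f_v(y)-f_v(z_{\bar v})+\zeta\le\zeta. \tag{22}$$

Thus $y\in\Sigma_{\bar v}$, so $y$ also lies in the polytope of the next node. At the last node, (22) gives $f_v(z_{\bar v})\le f_v(y)+\zeta$, where $\zeta\le(C/\theta)^L\Gamma$ for the root's $\Gamma$. □
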